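\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{\bf Steering long run functionals of diffusions by the discretization step in dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Borel Markov controls of uniformly nondegenerate diffusions on the $d$-dimensional torus, which act on drift and covariance and are updated only at multiples of a step $h$. For $d\le2$ the average reward and risk sensitive functionals of a Lipschitz state reward converge as $h\to0$. For $d\ge3$ the step can take over the role of the control. Given a compact set $K$ of coefficients and $\eps>0$, we construct one control, with finitely many values not confined to $K$, whose discretizations reproduce within $\eps$ the law and the long run functionals of every well posed $K$-valued control. Each is reproduced at the steps $2^{-m}$ for a set of $m$ of upper density one. In particular, the Euler scheme of a uniformly elliptic equation with bounded measurable coefficients need not converge in law.
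\end{abstract}

\section{INTRODUCTION}

Let the state space be the torus $E=\R^d/\mathbb Z^d$. We treat functions on $E$ as periodic functions on $\R^d$ and lift all processes to $\R^d$. A control parameter is a pair $z=(A(z),b(z))$ consisting of a symmetric positive definite matrix and a vector. These pairs form an open convex cone $\Z$ in a Euclidean space. We put $\sigma(z)=A(z)^{1/2}$. A {\it Markov control} is a Borel mapping $u$ from $E$ into a compact subset of $\Z$. It is {\it well posed} if for each $x$ the equation
\begin{equation}\label{sde}
X_t=x+\int_0^t b(u(X_s))\,ds+\int_0^t\sigma(u(X_s))\,dW_s
\end{equation}
has a weak solution which is unique in law. This law is denoted by $P^u_x$.

If the state is read only at times $nh$ and the control is held in between, we obtain the process with $X_0=x$ and
\begin{equation}\label{euler}
X_t=X_{nh}+b(u(X_{nh}))(t-nh)+\sigma(u(X_{nh}))(W_t-W_{nh}),\qquad nh\le t\le(n+1)h .
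\end{equation}
This is also the Euler scheme of (\ref{sde}). Its law $P^{h,u}_x$ is defined for every Markov control, well posed or not.

Rewards $c:E\to\R$ are taken from the class $\C$ of functions with $|c|\le1$ and Lipschitz constant at most $1$. Write $\mathcal E^\alpha Y=\alpha^{-1}\ln\Ex e^{\alpha Y}$ for $\alpha\ne0$ and $\mathcal E^0Y=\Ex Y$. Under $P^u_x$ and $P^{h,u}_x$ respectively, define
\begin{equation}
I^\alpha_x(u)=\liminf_{t\to\infty}\frac1t\,\mathcal E^\alpha\int_0^tc(X_s)\,ds,\qquad
I^{\alpha,h}_x(u)=\liminf_{n\to\infty}\frac1{nh}\,\mathcal E^\alpha\sum_{i=0}^{n-1}h\,c(X_{ih}).
\end{equation}
For $\alpha=0$ this is the {\it average reward per unit time}, and for $\alpha\neq0$ the {\it long run risk sensitive functional}.

Stettner \cite{St} proves that $I^{\alpha,2^{-m}}_x(u)\to I^\alpha_x(u)$ under uniform ergodicity conditions, assuming that the discretized transition kernels converge. In his examples the control enters only the drift. Suppose it also enters the noise. The numbers $I^{\alpha,h}_x(u)$ still make sense for each Borel $u$, with no reference to a continuous time process, and one could hope to define the value of $u$ as their limit. We therefore ask: {\it for a fixed control and small $h$, how much can the performance depend on $h$?}

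For $d\le2$ the dependence disappears in the limit (Theorem 1). For $d\ge3$ the choice of $h$ can achieve, up to $\eps$, everything that a choice among the well posed controls with values in a given compact set $K$ can achieve (Theorem 2). A single control $u$ does this, for all rewards in $\C$ and all risk factors at once. It is locally constant on an open set of full measure, and its values lie in a finite subset of $\Z$ which depends on $K$ but not on $\eps$. For instance, there is a control whose average reward, as $h\to0$, returns infinitely often to within $\eps$ of both $\min c$ and $\max c$, for every $c\in\C$ (Corollary 1).

The closest earlier results are of two kinds. Zhang \cite{Zh} showed that limit points of nondegenerate Euler schemes with measurable coefficients solve the equation, so that weak uniqueness implies convergence in law. Theorem 1 is a long run version of this fact. Nadirashvili \cite{Na} and Safonov \cite{Sa} showed that weak uniqueness can fail for $d\ge3$, by constructing a coefficient together with two sequences of smooth approximations which lead to different limits. That does not tell us whether a scheme fixed in advance, such as (\ref{euler}), singles out one solution. Theorem 2 shows that it need not, and that its limit points can be $\eps$-dense among all well posed diffusions with given bounds on the coefficients. We have not found either statement in the literature. Selection by the Euler scheme for a degenerate scalar equation is studied in \cite{Ta}.

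The construction uses iterated layering, a standard tool in the theory of composites, where self-reproducing laminates also appear \cite{Mi}. Oscillations on ever finer scales underlie the examples of \cite{Na,Sa} as well, and laminates of Hessians were recently applied to nondivergence equations in \cite{LST}. We rely on two observations. First, a process controlled continuously sees a homogenized value of a fine structure, while a process sampled on a coarser scale sees its volume mean, and these two quantities can be prescribed independently (Lemma 6). Second, for $d\ge3$ there is a laminate with seven leaves whose homogenization map has two fixed points (Lemma 5). It carries one bit from arbitrarily small scales up to the scale of the torus. The step $h$ decides at which scale the bits are read.

\section{Long run functionals of discretized controls}

Equip $C([0,\infty);\R^d)$ with the metric $\sum_{n\ge1}2^{-n}\min\{1,\sup_{t\le n}|\omega_t-\omega'_t|\}$. For laws $P,Q$ on this space let $\rho(P,Q)$ be the supremum of $|\int\Phi\,dP-\int\Phi\,dQ|$ over $\Phi$ with $|\Phi|\le1$ and Lipschitz constant at most $1$. This metrizes weak convergence. For families of laws indexed by the starting point put
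\[
D(P,Q)=\sup_x\rho(P_x,Q_x).
\]
By periodicity it is enough to take $x\in[0,1]^d$.

A {\it cell} is an open convex polyhedron in $(0,1)^d$. A {\it step function} on $E$ is constant on each of finitely many disjoint cells which cover the cube up to a null set. A process has {\it characteristics} $\zeta$ if $dX_t=b(\zeta_t)dt+\sigma(\zeta_t)dW_t$ with $\zeta$ progressively measurable. We write $\mathcal L^zf=\frac12\mathrm{tr}(A(z)\nabla^2f)+b(z)\cdot\nabla f$. The letter $K$ always denotes a compact subset of $\Z$.

We shall use the following classical facts.

\medskip\noindent
(Kr) {\it If $X$ has characteristics in $K$, then $\Ex\int_0^t|f(X_s)|ds\le C(K,t)\|f\|_{L^{d+1}(E)}$ for Borel $f$ on $E$, and It\^o's formula holds for functions in $W^{2,\infty}(E)$. Equation (\ref{sde}) has a weak solution for each Markov control} (\cite[Chapter 2]{Kr}).

\medskip\noindent
(Un) {\it A Markov control $u$ is well posed if $d\le2$ or if $A(u(\cdot))$ is continuous} (\cite[Chapter 7]{SV}), {\it and also if $u$ is a step function} (\cite{BP}, with the localization theorem \cite[Theorem 6.6.1]{SV}). {\it A well posed control defines a Markov process} (\cite[Chapter 6]{SV}).

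\medskip\noindent
(KS) {\it There are $\mu,\kappa\in(0,1)$ and constants $C_s$, $s>0$, depending only on $K$, such that the semigroup $(P_s)$ of any smooth control $v:E\to K$ satisfies, for $x,y\in[0,1]^d$ and bounded continuous $f$ on $\R^d$,}
\begin{equation}\label{holder}
|P_sf(x)-P_sf(y)|\le C_s|x-y|^\mu\sup|f|,
\end{equation}
\begin{equation}\label{harnack}
P_2f(x)\ge\kappa P_1f(y)\quad\mbox{if }f\ge0 .
\end{equation}
These are the H\"older estimate and the Harnack inequality of \cite{KS}.

\medskip
By (Kr), changing a control on a null set does not change the solutions of (\ref{sde}). The next lemma is the usual identification of a limit (compare \cite[Section 3]{Zh}).

\head{Lemma 1.} {\it Let $v$ be well posed. Let $X^k$ start from $x_k$, have characteristics $\zeta^k$ in $K$, and satisfy for each $t$
\begin{equation}\label{crit}
\Ex\Big|\int_0^t\big(\zeta^k_s-v(X^k_s)\big)ds\Big|\to0 .
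\end{equation}
Then $\rho(\mathrm{Law}(X^k),P^v_{x_k})\to0$. Moreover, $P^v_x$ is continuous in $x$.}

\head{Proof.} By periodicity and passing to subsequences we may assume that $x_k\to x$. The laws are tight. Let $Q$ be a limit point. The estimate in (Kr) holds under $Q$ for continuous $f$, and hence for Borel $f$.

The processes $M^k_t=X^k_t-x_k-\int_0^tb(\zeta^k_s)ds$ and $M^k_t(M^k_t)^T-\int_0^tA(\zeta^k_s)ds$ are martingales, with all moments bounded uniformly in $k$. Test the martingale identities against a bounded continuous function of the past, and replace $\zeta^k_s$ by $\hat v(X^k_s)$, where $\hat v$ is continuous and $|\hat v|\le\sup|v|$. The variable in (\ref{crit}) is bounded, so it tends to $0$ in $L^2$ as well. By (Kr) the error of the replacement is at most $o(1)+C\|\hat v-v\|^{1/2}_{L^{d+1}}$. Let $k\to\infty$, and then let $\hat v\to v$ in $L^{d+1}$. We find that under $Q$ the process $X_t-x-\int_0^tb(v(X_s))ds$ is a martingale with bracket $\int_0^tA(v(X_s))ds$. Thus $Q$ is the law of a solution of (\ref{sde}) with control $v$, and $Q=P^v_x$. The same argument gives $P^v_{x_k}\to P^v_x$. \qed

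The discretized process sees a control only through its Gaussian averages. For bounded Borel $f$ on $E$, scalar or vector valued, let
\[
\Gamma^z_hf(x)=\Ex f\big(x+b(z)h+\sigma(z)W_h\big),\qquad \|f\|_h=\sup_{z\in K,\;x\in E}|\Gamma^z_hf(x)| .
\]
This is a seminorm. If $|f|\le g$, then $\|f\|_h\le\|g\|_h$ and $\int_Eg\le\|g\|_h\le\sup g$. For fixed $h$ the kernels of the functionals $f\mapsto\Gamma^z_hf(x)$ form a compact subset of $L^1(E)$. Therefore
\begin{equation}\label{weak}
f_N\to0\mbox{ weakly* in }L^\infty(E)\quad\Longrightarrow\quad\|f_N\|_h\to0 .
\end{equation}

\head{Lemma 2.} {\it Let $v:E\to K$ be well posed and $\eps>0$. There is $\delta>0$ such that $D(P^{h,u},P^v)\le\eps$ for all $h\le\delta$ and all Borel $u:E\to K$ with $\|u-v\|_h\le\delta$.}

\head{Proof.} Let $e_h(x)=\sup\{|\Gamma^z_sv(x)-v(x)|:0<s\le h,\ z\in K\}$. For $s\le1$ the kernel of $\Gamma^z_s$ is at most $Cs^{-d/2}e^{-|y|^2/(Cs)}$. So $e_h\to0$ at the Lebesgue points of $v$, and hence in $L^{d+1}(E)$.

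Let $X$ be the process (\ref{euler}), let $\zeta$ be its characteristics, and put
\[
Y_i=h\,u(X_{ih})-\int_{(i-1)h}^{ih}v(X_s)\,ds .
\]
With $z=u(X_{(i-1)h})$ and $(i-1)h\le s<ih$ we have
\[
\Ex[(u-v)(X_{ih})\,|\,\F_{(i-1)h}]=\Gamma^z_h(u-v)(X_{(i-1)h}),\qquad
\Ex[v(X_{ih})\,|\,\F_s]=\Gamma^z_{ih-s}v(X_s).
\]
Hence
\[
\big|\Ex[Y_i\,|\,\F_{(i-1)h}]\big|\le h\|u-v\|_h+\Ex\Big[\int_{(i-1)h}^{ih}e_h(X_s)\,ds\,\Big|\,\F_{(i-1)h}\Big].
\]
The variables $Y_i-\Ex[Y_i|\F_{(i-1)h}]$ are martingale differences bounded by $Ch$. The sum $\sum_{1\le i\le t/h}Y_i$ differs from $\int_0^t(\zeta_s-v(X_s))ds$ by at most $Ch$. Using (Kr) we obtain
\[
\Ex\Big|\int_0^t(\zeta_s-v(X_s))\,ds\Big|\le Ch+C\sqrt{th}+t\|u-v\|_h+C(K,t)\|e_h\|_{L^{d+1}} .
\]
So (\ref{crit}) holds along any sequence with $h_k\to0$ and $\|u_k-v\|_{h_k}\to0$, whatever the starting points, and Lemma 1 applies. \qed

\head{Lemma 3.} {\it Let $K$ be convex. Then (\ref{harnack}) holds for all well posed $v:E\to K$ and bounded Borel $f\ge0$. For each $\eps>0$ there are finitely many step controls $v^\theta:E\to K$, $\theta\in\Theta$, such that $\min_\theta D(P^v,P^{v^\theta})\le\eps$ for each well posed $v:E\to K$.}

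\head{Proof.} If well posed controls $v_k:E\to K$ converge in measure to a well posed $v$, then $D(P^{v_k},P^v)\to0$ by (Kr) and Lemma 1. So both the smooth controls and the step controls are $D$-dense among the well posed $K$-valued controls. In particular (\ref{harnack}) extends to $v$ for continuous $f$, and is then an inequality between measures.

It remains to show that the smooth controls form a totally bounded set. The maps $x\mapsto P^v_x$ on $[0,1]^d$ take values in one compact set of laws. Let $\omega(s)$ be the supremum over $v$ and $x$ of the expected distance between the paths $X_\cdot$ and $X_{s+\cdot}$. The coefficients are bounded, so $\omega(s)\to0$ as $s\to0$. The Markov property and (\ref{holder}), applied to $f(y)=\int\Phi\,dP^v_y$, give
\[
\rho(P^v_x,P^v_y)\le2\omega(s)+C_s|x-y|^\mu .
\]
The maps are thus equicontinuous, and we apply the Arzel\`a--Ascoli theorem. \qed

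We now pass from laws to long run functionals. The first step is a span norm estimate of the kind used in \cite[Theorem 3]{St}. It is needed only for the continuous time process.

\head{Proposition 1.} {\it For each $K$ and $\eps>0$ there is $\delta>0$ with the following property. If $u,v:E\to K$ are Markov controls, $v$ is well posed, $h\le\delta$ and $D(P^{h,u},P^v)\le\delta$, then
\[
|I^{\alpha,h}_x(u)-I^\alpha_x(v)|\le\eps\qquad\mbox{for all }x\in E,\ \alpha\in\R,\ c\in\C .
\]}

\head{Proof.} We may assume that $K$ is convex. Fix $\alpha_0>0$ and first let $|\alpha|\le\alpha_0$. Put $\psi_T(x)=\mathcal E^\alpha\int_0^Tc(X_s)ds$ under $P^v_x$, and $S=\sup\psi_T-\inf\psi_T$.

Let $\alpha\ne0$ and $f=e^{\alpha\psi_T}$. Since $|\int_j^{T+j}c-\int_0^Tc|\le2j$, we have
\begin{equation}\label{shift}
|\ln P_jf-\ln f|\le2j|\alpha|,\qquad j=1,2 .
\end{equation}
Together with (\ref{harnack}) this gives $s:=|\alpha|S\le s_0:=6\alpha_0+\ln(1/\kappa)$. Multiply $f$ by a constant so that $1\le f\le e^s$. All the measures $P_2(x,\cdot)$ on $E$ dominate $\kappa P_1(0,\cdot)$, so
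\[
\ln\frac{P_2f(x)}{P_2f(y)}\le\ln\big(1+(1-\kappa)(e^s-1)\big).
\]
The right side is convex in $s$, vanishes at $0$, and is smaller than $s_0$ at $s_0$. It is therefore at most $\lambda s$, where $\lambda<1$ depends only on $\kappa$ and $\alpha_0$. Now (\ref{shift}) gives $s\le8|\alpha|+\lambda s$, that is $S\le S_0:=8/(1-\lambda)$. Letting $\alpha\to0$ gives the same bound for $\alpha=0$.

By the Markov property $n\inf\psi_T\le\psi_{nT}\le n\sup\psi_T$. So $TI^\alpha_x(v)$ lies between $\inf\psi_T$ and $\sup\psi_T$, and
\begin{equation}\label{span}
|I^\alpha_x(v)-\psi_T(y)/T|\le S_0/T\qquad\mbox{for all }x,y .
\end{equation}
If $T$ is a multiple of $h$, then in the same way $TI^{\alpha,h}_x(u)$ lies between the infimum and the supremum of $\psi^h_T(y)=\mathcal E^\alpha\sum_{i<T/h}hc(X_{ih})$, taken under $P^{h,u}_y$. Hence
\[
|I^{\alpha,h}_x(u)-I^\alpha_x(v)|\le\big(S_0+\sup|\psi^h_T-\psi_T|\big)/T .
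\]
Let $h\le1$ and $T_0=4S_0/\eps$, and choose a multiple $T$ of $h$ in $[T_0,T_0+1]$. We have $\mathcal E^\alpha Y=g^{-1}(\Ex g(Y))$ with $g(y)=\int_0^ye^{\alpha r}dr$, and $g$ is bi-Lipschitz on $[-T,T]$ uniformly in $|\alpha|\le\alpha_0$. The path functional $\int_0^Tc$ is Lipschitz, and it differs from its Riemann sum by $O(\sqrt h)$ in $L^1$. Therefore
\[
\sup|\psi^h_T-\psi_T|\le C(K,\alpha_0,T_0)\big(D(P^{h,u},P^v)+\sqrt h\big).
\]
For small $\delta$ this proves the assertion for $|\alpha|\le\alpha_0$, with $\eps/2$ in place of $\eps$.

We now choose $\alpha_0$. Let $r=\eps/4$ and $\phi(x)=r^2-|x-y|^2$. On the ball $\{\phi>0\}$ we have, for $z\in K$,
\[
\mathcal L^z\phi^2=4(x-y)^TA(z)(x-y)-\phi\,\big(2\,\mathrm{tr}A(z)+4b(z)\cdot(x-y)\big)\ge C^{-1}r^2-C\phi\ge-C_r\phi^2 ,
\]
with $C_r>0$ depending only on $K$ and $r$. So $e^{C_rt}\phi^2(X_t)$, stopped on leaving the ball, is a submartingale. Consequently the process started at $y$ stays in the ball up to time $t$ with probability at least $e^{-C_rt}$. Take $\alpha_0=4C_r/\eps$, and let $y$ be a minimum point or a maximum point of $c$. By (\ref{span}) with $T\to\infty$,
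\[
I^{-\alpha_0}_x(v)\le\min c+\eps/2,\qquad I^{\alpha_0}_x(v)\ge\max c-\eps/2 .
\]
Both $I^\alpha_x(v)$ and $I^{\alpha,h}_x(u)$ are nondecreasing in $\alpha$ and lie between $\min c$ and $\max c$. Hence both belong to $[\min c,\min c+\eps]$ for $\alpha\le-\alpha_0$, and to $[\max c-\eps,\max c]$ for $\alpha\ge\alpha_0$. \qed

Lemma 2 with $u=v$, Proposition 1 and (Un) give

\head{Theorem 1.} {\it Let $u$ be a well posed Markov control, for example any Markov control when $d\le2$. Then as $h\to0$ we have $D(P^{h,u},P^u)\to0$, and $I^{\alpha,h}_x(u)\to I^\alpha_x(u)$ uniformly in $x\in E$, $\alpha\in\R$ and $c\in\C$.}

\section{Layered controls}

From now on $d\ge3$. For a unit vector $\xi$ write $z[\xi]=\xi^TA(z)\xi$. For a probability vector $(p_i)$ and $z_i\in\Z$ let
\begin{equation}\label{lam}
\Lambda_\xi(p_1,z_1;\dots;p_k,z_k)=\frac{\sum_ip_iz_i/z_i[\xi]}{\sum_ip_i/z_i[\xi]} .
\end{equation}
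This is the classical homogenized coefficient of thin layers orthogonal to $\xi$ (see \cite{BLP}). It is a convex combination of the $z_i$. Multiplying the $z_i$ by positive numbers changes it only by a positive factor.

A {\it laminate} is a finite rooted tree in which each inner vertex carries a direction $\xi$ and a probability vector on its children, and each leaf $\ell$ carries a {\it label} $z_\ell\in\Z$. The value of a leaf is its label, and the value of an inner vertex is obtained from those of its children by (\ref{lam}). The {\it value} of the laminate is that of its root. The {\it weight} $p_\ell$ of a leaf is the product of the probabilities on the path to it, and the {\it mean} of the laminate is $\sum_\ell p_\ell z_\ell$. Children of probability zero are ignored. The value does not change if we replace a leaf by a laminate whose value is the label of that leaf.

For a finite set $\Theta$ we also allow labels $z=(z^\theta)\in\Z^\Theta$. Values are then computed for each $\theta$ separately. The tree, the directions and the probabilities are the same for all $\theta$.

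\head{Lemma 4.} {\it Let $v:E\to\Z^\Theta$ be a step function, and for each of its cells $G$ let a laminate with value $v|_G$ be given. Fix $K$, a finite set $H\subset(0,\infty)$ and $\gamma>0$. Then each $G$ can be divided, up to a null set, into finite unions of cells $G_\ell$ indexed by the leaves of its laminate, so that the step function $\tilde v$ equal to $z_\ell$ on $G_\ell$ satisfies
\[
D(P^{\tilde v^\theta},P^{v^\theta})\le\gamma\quad(\theta\in\Theta),\qquad\quad\|1_{G_\ell}-p_\ell1_G\|_h\le\gamma\quad(h\in H).
\]}

\head{Proof.} We split the vertices one at a time, starting from the roots. The errors add up, so it suffices to treat one vertex with an arbitrarily small error. Let $v=z=\Lambda_\xi(p_1,z_1;\dots;p_k,z_k)$ on a finite union of cells $G$. Let $z(s)$, $s\in\R$, be $1$-periodic and equal to $z_i$ on an interval of length $p_i$ in each period. Put $v_N(x)=z(N\xi\cdot x)$ on $G$ and $v_N=v$ on the rest of the cube. The indicator of the $i$-th family of layers tends weakly* to $p_i1_G$ as $N\to\infty$, so (\ref{weak}) gives the second estimate.

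Fix $\theta$ and omit it. By (\ref{lam}), $\int_0^1(z(s)-z)/z(s)[\xi]\,ds=0$. So there is a periodic vector valued $\chi\in W^{2,\infty}(\R)$ with $\frac12z(s)[\xi]\chi''(s)=z(s)-z$. For $f\in C_c^\infty(G)$, extend $\Phi_N(x)=N^{-2}f(x)\chi(N\xi\cdot x)$ periodically from the cube. Then
\[
|\Phi_N|+|\nabla\Phi_N|=O(1/N),\qquad\mathcal L^{v_N}\Phi_N=f\,(v_N-v)+O(1/N)\quad\mbox{a.e.}
\]
By (Kr), under $P^{v_N}_x$ and uniformly in $x$,
\[
\Ex\Big|\int_0^t(v_N-v)(X_s)\,ds\Big|\le C(f,t)/N+C(t)\|1_G-f\|_{L^{d+1}} .
\]
Let $N\to\infty$ and then $f\to1_G$. Since $v$ is well posed by (Un), Lemma 1 gives $D(P^{v_N},P^v)\to0$. As $\Theta$ is finite, one $N$ serves for all $\theta$. \qed

For orthogonal unit vectors $\eta,\xi$, for $\beta\in\R^d$ and for $R>1$ put
\begin{equation}\label{ow}
z_*=(\Id,0),\qquad w=\big(\Id+(R-1)\eta\eta^T+(R^{-1}-1)\xi\xi^T,\ R\beta\big).
\end{equation}
The next lemma is the only place where three dimensions are needed.

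\head{Lemma 5.} {\it For each $w$ of the form (\ref{ow}) there is a laminate with five labelled leaves and two unlabelled leaves, called inputs, with the following properties. The inputs have total weight less than $1$. The value is $z_*$ when both inputs are labelled $z_*$, and it is $w$ when both are labelled $w$.}

\head{Proof.} Take an orthonormal basis with $e_1=\eta$ and $e_2=\xi$. Let $\langle x,y,s\rangle$ denote the matrix $\mathrm{diag}(x,y,s,\dots,s)$ in this basis. We first work with zero drift and build a laminate which reproduces $\langle R,1,1\rangle$ and $\langle1,R,1\rangle$. For the moment we compute up to positive factors.

For positive definite diagonal $Z,F$ and $p=F_{kk}/(1+F_{kk})$, the matrix $\Lambda_{e_k}(1-p,Z;p,F)$ is proportional to
\[
Z+Z_{kk}F .
\]
Call this operation $(k,F)$. Note that $p$ does not depend on $Z$.

Let $L=2(R+1)$ and $\delta>0$. To the first input apply $(2,\langle\delta,\delta,1\rangle)$ and then $(1,\langle L-1,\delta,\delta\rangle)$. To the second input apply $(1,\langle\delta,\delta,1\rangle)$ and then $(2,\langle\delta,L-1,\delta\rangle)$. In the limit $\delta\to0$ these two branches send $\langle x,y,s\rangle$ to
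\[
\langle Lx,\,y,\,s+y\rangle\qquad\mbox{and}\qquad\langle x,\,Ly,\,s+x\rangle .
\]
Join the branches in the direction $e_3$ with probabilities $1/2$. If both inputs are $\langle R,1,1\rangle$, the result is proportional to a matrix $\langle X,Y,1\rangle$, where as $\delta\to0$
\[
X\to\frac R2\Big(R+1+\frac1{R+1}\Big)>\frac54R,\qquad Y\to\frac12\Big(\frac12+2\Big)=\frac54 .
\]
Fix $\delta$ so that $X>RY$ and $Y>1$. Then $\lambda:=(X-Y)/(R-1)>Y>1$. Finally apply the operation $(3,\langle\lambda-Y,\lambda-Y,\lambda-1\rangle)$. It gives
\[
\langle X-Y+\lambda,\lambda,\lambda\rangle=\lambda\langle R,1,1\rangle .
\]
Rescale the five labels $F$ to have trace $R+d-1$, keeping the probabilities. Since (\ref{lam}) is a convex combination, the value has this trace too, so it equals $\langle R,1,1\rangle$ exactly. The laminate is symmetric under the exchange of $e_1$ and $e_2$, so it also reproduces $\langle1,R,1\rangle$.

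Now apply to all labels the linear map
\[
\langle x,y,s\rangle\mapsto\Big(\langle x,y/R,s\rangle,\ \frac{R(x-s)}{R-1}\,\beta\Big).
\]
It multiplies $z[e_k]$ by a constant depending only on $k$, so it commutes with each $\Lambda_{e_k}$. It sends $\langle1,R,1\rangle$ to $z_*$ and $\langle R,1,1\rangle$ to $w$. \qed

The next lemma shows that choices between $z_*$ and $w$, made in thin layers, are enough to produce any value.

\head{Lemma 6.} {\it For each $K$ there are $w_1,\dots,w_k$ of the form (\ref{ow}) and a finite set $V\subset\Z$ containing $z_*,w_1,\dots,w_k$, such that:

(a) for all $y,z\in K$ there is a laminate with labels in $V$, mean $y$ and value $z$;

(b) for each finite $\Theta$, each element of $K^\Theta$ is the value of a laminate in which every label either is an element of $V$ independent of $\theta$, or belongs to $\{z_*,w_j\}^\Theta$ for some $j$.}

\head{Proof.} Choose $r>0$ so that the closed $r$-neighbourhood $K_r$ of $K$ lies in $\Z$. Cover $K_r$ by the interiors of finitely many simplices with vertices in $\Z$, and glue the barycentric coordinates by a partition of unity. This gives $y_1,\dots,y_n\in\Z$ and a continuous probability vector $(q_i(y))$ with $y=\sum_iq_i(y)y_i$ on $K_r$.

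If $A=\sum_l\lambda_l\eta_l\eta_l^T$ is a spectral decomposition, then $(A,b)=\sum_l\lambda_l(\eta_l\eta_l^T,b/\mathrm{tr}A)$. Applying this to the $y_i$, we find $g_j=(\eta_j\eta_j^T,\beta_j)$ with $|\eta_j|=1$, and continuous $s_j\ge0$, such that
\[
z=\sum_{j=1}^ks_j(z)g_j,\qquad z\in K_r .
\]
Choose unit vectors $\xi_j\perp\eta_j$ and any unit vector $\xi$. Let $w_j$ be given by (\ref{ow}) with $\eta_j,\xi_j,\beta_j$ and a large $R$, to be fixed later.

For $(y,z)\in K_r^2$ define
\[
Z=\Lambda_\xi(q_1(y),y_1;\dots;q_n(y),y_n),\qquad\bar Z_0=\frac{\tau Z}{\tau+Z[\xi]},
\]
\[
\bar Z_j=\bar Z_{j-1}+s_j(z)g_j,\qquad t_j=\frac{s_j(z)}{\bar Z_{j-1}[\xi_j]}\qquad(1\le j\le k).
\]
Here $\tau>0$ is fixed so small that $|\bar Z_0|\le r/2$ for all $y$, and thus $|\bar Z_k-z|\le r/2$. These functions are continuous on $K_r^2$ and do not depend on $R$. In particular the $t_j$ are bounded and the $\bar Z_j$ stay in a compact subset of $\Z$.

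Let $p=R^{-3/2}$, so that $t_j/R^2\le p$ for large $R$. Extend the laminate defining $Z$ by
\[
Z_0=\Lambda_\xi(1-p,Z;\ p,\,p\tau z_*),\qquad
Z_j=\Lambda_{\xi_j}\Big(1-p,Z_{j-1};\ \frac{t_j}{R^2},\,w_j;\ p-\frac{t_j}{R^2},\,z_*\Big).
\]
Since $w_j[\xi_j]=1/R$, formula (\ref{lam}) gives
\[
Z_0=\frac{(1-p)Z/Z[\xi]+pz_*}{(1-p)/Z[\xi]+1/\tau},\qquad
Z_j=\frac{(1-p)Z_{j-1}/Z_{j-1}[\xi_j]+t_jw_j/R+O(p)}{(1-p)/Z_{j-1}[\xi_j]+t_j/R+O(p)} .
\]
As $R\to\infty$ we have $w_j/R\to g_j$. By induction $Z_j\to\bar Z_j$ uniformly on $K_r^2$. The mean of the whole laminate is $M=(1-p)^{k+1}y+O(pR)$, which tends to $y$ uniformly. Fix $R$ so large that
\[
|M(y,z)-y|\le r,\qquad|Z_k(y,z)-z|\le r\qquad\mbox{on }K_r^2 ,
\]
and let $V=\{y_1,\dots,y_n,\,p\tau z_*,\,z_*,\,w_1,\dots,w_k\}$.

Given $\hat y,\hat z\in K$, the continuous map
\[
(y,z)\mapsto\big(\hat y+y-M(y,z),\ \hat z+z-Z_k(y,z)\big)
\]
sends the product of the closed $r$-balls around $\hat y$ and $\hat z$ into itself. It has a fixed point by Brouwer's theorem. There the mean is $\hat y$ and the value is $\hat z$, which proves (a).

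For (b), let $(\hat z^\theta)\in K^\Theta$ and fix one $y\in K$. Brouwer's theorem in the variable $z$ alone gives, for each $\theta$, a laminate with value $\hat z^\theta$. These laminates differ only in the numbers $t_j=t_j^\theta$. For each $j$, cut $[0,p]$ at all the points $t^\theta_j/R^2$. Replace the last two children of the vertex $Z_j$ by one leaf for each subinterval, with probability equal to its length. The $\theta$-component of its label is $w_j$ if the subinterval lies in $[0,t_j^\theta/R^2]$, and $z_*$ otherwise. The probabilities no longer depend on $\theta$, and the values are unchanged. \qed

\section{Control by the discretization step}

A set $S\subset\mathbb N$ has {\it upper density one} if $\limsup_n|S\cap[1,n]|/n=1$. We can now prove the main result.

\head{Theorem 2.} {\it Let $d\ge3$ and let $K\subset\Z$ be compact. There is a finite set $U\subset\Z$ with the following property. For each $\eps>0$ and each sequence of positive steps $h_m\to0$ there is a Borel control $u:E\to U$, locally constant on an open set of full measure, such that for every well posed $v:E\to K$ the set of $m$ for which
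\begin{equation}\label{main}
D(P^{h_m,u},P^v)\le\eps\qquad\mbox{and}\qquad\sup_{x\in E,\ \alpha\in\R,\ c\in\C}|I^{\alpha,h_m}_x(u)-I^\alpha_x(v)|\le\eps
\end{equation}
has upper density one.}

\head{Proof.} We may assume that $K$ is convex.

\medskip\noindent
{\it Step 1. The set $U$.} Let $V$ and $w_1,\dots,w_k$ be given by Lemma 6 for $K$. Let $B_j$ be the laminate of Lemma 5 for $w_j$. Let $K'$ be the finite set consisting of $z_*$, the $w_j$ and the five labels of each $B_j$. Let $V'$ be the finite set given by Lemma 6 for $K'$, and put
\[
U=V\cup V',\qquad\Delta=1+\mathrm{diam}\,U .
\]
From now on the seminorms $\|\cdot\|_h$, Lemma 2 and Proposition 1 refer to the compact set $K\cup U$. Since $\eps$ is arbitrary and $h_m\to0$, Proposition 1 shows that it is enough to obtain the first inequality in (\ref{main}).

Let $v^\theta:E\to K$, $\theta\in\Theta$, be the step controls of Lemma 3 for $\eps/4$. Intersecting their cells, we regard them as one step function with values in $K^\Theta$. Call $z\in U^\Theta$ {\it settled} if it does not depend on $\theta$, and {\it binary} if $z\in\{z_*,w_j\}^\Theta$ for some $j$.

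\medskip\noindent
{\it Step 2. Refinement of a binary label.} Let $z$ be binary, $\vartheta\in\Theta$ and $\gamma>0$. We claim that there is a laminate with value $z$ whose leaves are of two kinds: inputs, which have label $z$ and total weight at most $\gamma$, and other leaves, which have settled labels $z_\ell\in U$ satisfying
\begin{equation}\label{balance}
\sum_{\ell\ \mathrm{not\ an\ input}}p_\ell\,(z_\ell-z^\vartheta)=0 .
\end{equation}
Let $z\in\{z_*,w_j\}^\Theta$. By Lemma 5, applied for each $\theta$, the laminate $B_j$ with both inputs labelled $z$ has value $z$. Substitute it for its own inputs repeatedly. The total weight of the inputs decreases geometrically, and we stop when it is at most $\gamma$. Every other leaf has a label $z'\in K'$ independent of $\theta$. By Lemma 6(a) we can replace this leaf by a laminate with labels in $V'$, value $z'$ and mean $z^\vartheta\in K'$. The value of the whole laminate is still $z$, and (\ref{balance}) holds.

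\medskip\noindent
{\it Step 3. Induction.} We construct step functions $v_n:E\to U^\Theta$ and decreasing sets $\Omega_n$. Each $\Omega_n$ is a union of cells of $v_n$. On these cells $v_n$ is binary, and on the remaining cells it is settled. By Lemmas 6(b) and 4 there are such $v_1$ and $\Omega_1$ with
\begin{equation}\label{start}
D(P^{v_1^\theta},P^{v^\theta})\le\eps/4,\qquad\theta\in\Theta .
\end{equation}
Fix a sequence $(\theta_n)$ in which each element of $\Theta$ occurs infinitely often.

Suppose that $v_n$ and $\Omega_n$ are given. Let $\delta_n\le1/n$ be given by Lemma 2 for the step control $v_n^{\theta_n}$ and for $\eps/4$. Choose $m_n\ge n$ so that $h_m\le\delta_n$ for $m\ge m_n$, and let
\[
H_n=\{h_m:\ m_n\le m\le nm_n\}.
\]
To each cell $G\subset\Omega_n$, with label $z_G$, attach the laminate of Step 2 with $\vartheta=\theta_n$ and $\gamma=\delta_n/(4\Delta)$. Leave the other cells unchanged. Let $v_{n+1}$ be given by Lemma 4 with $H=H_n$, and let $\Omega_{n+1}$ be the union of the sets $G_\ell$ corresponding to inputs. If the accuracy in Lemma 4 is high enough, then for all $\theta\in\Theta$ and $h\in H_n$
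\begin{eqnarray}
D(P^{v_{n+1}^\theta},P^{v_n^\theta})&\le&2^{-n}\eps/4,\label{i1}\\
\|1_{\Omega_{n+1}}\|_h&\le&\delta_n/(2\Delta),\label{i2}\\
\big\|(v^{\theta_n}_{n+1}-v^{\theta_n}_n)1_{E\setminus\Omega_{n+1}}\big\|_h&\le&\delta_n/2 .\label{i3}
\end{eqnarray}
Indeed, $1_{\Omega_{n+1}}$ differs by a finite sum of terms $1_{G_\ell}-p_\ell1_G$ from a function with values in $[0,\gamma]$, which gives (\ref{i2}). By (\ref{balance}), the function in (\ref{i3}) is almost everywhere equal to
\[
\sum_{G\subset\Omega_n}\ \sum_{\ell\ \mathrm{not\ an\ input}}(z_\ell-z_G^{\theta_n})(1_{G_\ell}-p_\ell1_G).
\]
In both cases the number of terms is fixed before the accuracy is chosen.

\medskip\noindent
{\it Step 4. The control.} By (\ref{i2}) the measure of $\Omega_n$ tends to $0$. A cell of $v_n$ outside $\Omega_n$ is never changed again, and its label is settled. The union $O$ of these cells over all $n$ is open and has full measure. On each such cell let $u$ be its label, and put $u=z_*$ outside $O$.

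We have $u=v^{\theta_n}_{n+1}$ almost everywhere outside $\Omega_{n+1}$, and $|u-v_n^{\theta_n}|\le\Delta$ on $\Omega_{n+1}$. So (\ref{i2}) and (\ref{i3}) give
\[
\|u-v_n^{\theta_n}\|_h\le\delta_n,\qquad h\in H_n .
\]
By the choice of $\delta_n$ this implies $D(P^{h,u},P^{v_n^{\theta_n}})\le\eps/4$. Adding (\ref{start}) and (\ref{i1}), we get
\[
D(P^{h_m,u},P^{v^{\theta_n}})\le3\eps/4,\qquad m_n\le m\le nm_n .
\]
Given a well posed $v:E\to K$, choose $\theta$ with $D(P^v,P^{v^\theta})\le\eps/4$. The first inequality in (\ref{main}) then holds for $m_n\le m\le nm_n$ whenever $\theta_n=\theta$. This happens for infinitely many $n$, so these $m$ form a set of upper density one. \qed

In particular the step alone can concentrate the process near any chosen point.

\head{Corollary 1.} {\it Let $d\ge3$ and $\eps>0$. There is a Markov control $u$ with finitely many values such that for each $y\in E$ the set of $m$ for which
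\[
|I^{\alpha,2^{-m}}_x(u)-c(y)|\le\eps\qquad\mbox{for all }x\in E,\ |\alpha|\le1/\eps,\ c\in\C
\]
has upper density one. Consequently, for these $x$, $\alpha$ and $c$,
\[
\liminf_{m\to\infty}I^{\alpha,2^{-m}}_x(u)\le\min c+\eps,\qquad\limsup_{m\to\infty}I^{\alpha,2^{-m}}_x(u)\ge\max c-\eps .
\]}

\head{Proof.} Let $\pi$ be a smooth positive probability density on $E$ with $\int_E\mathrm{dist}(x,0)\pi(x)dx\le\eps/3$. The control $v_y(x)=(\Id/\pi(x-y),0)$ has invariant density $\pi(\cdot-y)$. Integrating (\ref{span}) against this density and letting $T\to\infty$, we get $I^0_x(v_y)=\int_Ec\,\pi(\cdot-y)$. Hence $|I^0_x(v_y)-c(y)|\le\eps/3$.

By Hoeffding's lemma $|\mathcal E^\alpha Y-\Ex Y|\le|\alpha|T^2/2$ when $|Y|\le T$. So (\ref{span}) with $\alpha_0=1$ gives
\[
|I^\alpha_x(v_y)-I^0_x(v_y)|\le2S_0/T+|\alpha|T/2,\qquad|\alpha|\le1,\ T>0 .
\]
The left side therefore tends to $0$ as $\alpha\to0$, uniformly in $x$, $y$ and $c$. The control $Mv_y$ runs the same process $M$ times faster, so $I^\alpha_x(Mv_y)=I^{\alpha/M}_x(v_y)$. For large $M$ this is within $2\eps/3$ of $c(y)$ for all $|\alpha|\le1/\eps$. Apply Theorem 2 with $\eps/3$, with $h_m=2^{-m}$, and with $K$ equal to the common range of the controls $Mv_y$. \qed

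\head{Remark 1.} Let $K$ contain two points and let $\eps$ be less than half the distance $D$ between the laws of the two constant controls. Then $P^{h_m,u}_x$ does not converge for any $x$. By Theorem 1 the control $u$ is not well posed, and no such control exists for $d\le2$. The error $\eps$ cannot be removed. The proofs of Lemmas 1 and 2 with $v=u$ use uniqueness only in the last step, so every limit point of $P^{h,u}_x$ solves (\ref{sde}), as in \cite{Zh}. If such a limit is the law of a constant control $z$, then $u=z$ almost everywhere. Two different constant controls therefore cannot both be exact limits.

\head{Remark 2.} The second subject of \cite{St} is stability under pointwise convergence of controls. Let $u_n=v_n^{\theta_n}$ on $O$ and $u_n=z_*$ outside $O$. These controls are well posed, take values in $U$, and converge to $u$ at every point. For each well posed $v:E\to K$ we have $D(P^{u_n},P^v)\le3\eps/4$ for infinitely many $n$. By Theorem 1 and Proposition 1, for these $n$ the long run functionals of $u_n$ and $v$ differ by an amount which tends to $0$ with $\eps$. So pointwise stability fails to the same extent as convergence of the discretization.

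\section{CONCLUSIONS}

When a Borel Markov control acts on the noise of a uniformly nondegenerate diffusion on the torus, holding it between sampling times is justified for the long run functionals considered here whenever the continuous time equation is well posed. This is always so in dimensions one and two. From dimension three on, the discretized values cannot in general be used to define the value of a control, even with finitely many control parameters. They may stay within $\eps$ of one value over arbitrarily long runs of consecutive dyadic steps, and later do the same near the value of any other well posed control with values in a prescribed compact set. The construction does not describe the steps between these runs, and we have not tried to minimize the size or the ellipticity ratio of $U$.

\begin{thebibliography}{99}
\bibitem{BP} R. F. Bass, \'E. Pardoux, Uniqueness for diffusions with piecewise constant coefficients, Probab. Theory Related Fields 76 (1987), 557--572.
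\bibitem{BLP} A. Bensoussan, J.-L. Lions, G. Papanicolaou, Asymptotic Analysis for Periodic Structures, North-Holland, 1978.
\bibitem{Kr} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{KS} N. V. Krylov, M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Izv. Akad. Nauk SSSR Ser. Mat. 44 (1980), 161--175.
\bibitem{LST} N. Q. Le, Q. Sun, H. V. Tran, Unbounded variation solutions for uniformly elliptic equations in nondivergence form in dimension three, arXiv:2608.13380.
\bibitem{Mi} G. W. Milton, The Theory of Composites, Cambridge University Press, 2002.
\bibitem{Na} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 24 (1997), 537--550.
\bibitem{Sa} M. V. Safonov, Nonuniqueness for second-order elliptic equations with measurable coefficients, SIAM J. Math. Anal. 30 (1999), 879--895.
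\bibitem{St} \L. Stettner, Markov control of continuous time Markov processes with long run functionals by time discretization, arXiv:2505.06916.
\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, Multidimensional Diffusion Processes, Springer, 1979.
\bibitem{Ta} A. Tanaka, Initialization-dependent solution selection by the Euler--Maruyama scheme for a degenerate SDE, arXiv:2610.13800.
\bibitem{Zh} X. Zhang, A discretized version of Krylov's estimate and its applications, Electron. J. Probab. 24 (2019); arXiv:1909.09976.
\end{thebibliography}

\end{document}
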